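# Reconstruction Equivocation of Optimal Codes for Shannon's Secrecy System with Informed Receivers: A Single-Letter Solution for Non-Resonant Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav found the largest source equivocation in a secrecy system with a degraded wiretap channel, degraded side information and a shared key. He left open the equivocation of the legitimate receiver's reconstruction. We give a single-letter formula for its largest value in two regimes. The first concerns codes that maximize the source equivocation, with a strictly degraded wiretap channel and a key rate at most its saturation value. The second concerns all codes whose distortion is the least that the channel permits.

The alphabets are finite, and some side-information letter must be possible under every source letter. The main channel must have distinct rows and avoid an explicit one-letter coincidence with the source, which we call resonance. For a given source and distortion level, almost every channel qualifies. The formula extends to any finite family of letterwise functions of the source, the decoder's side information and the reconstruction.

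The converse shows that, without resonance, every such code is digital: the receiver learns the channel input up to a vanishing number of bits per symbol. For channels with positive transition probabilities, this criterion is exact. An application to encrypted systematic codes is given.

**Index Terms:** wiretap channel, Wyner–Ziv coding, reconstruction equivocation, separation, hybrid coding, systematic codes, noise stability.

## 1. Introduction

Wyner [1] showed that a wiretapper's extra noise can be turned into secrecy. Yamamoto [2] added a key and a fidelity criterion. Merhav [3] gave both receivers side information, with the wiretapper's a degraded version of the decoder's. He proved that Wyner–Ziv compression [4], encryption and wiretap coding, performed separately, maximize the equivocation of the source. Villard, Piantanida and Shamai [5] later gave bounds without the degradedness assumptions.

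In the discussion of his theorem, Merhav asked what is possible when the reconstruction is to be hidden, instead of the source or together with it. He had studied this criterion without side information in [6]. Kittichokechai, Oechtering and Skoglund [7] considered it for a noiseless public link with no key. They obtained inner and outer bounds, and an exact region for decoders that use their side information without memory.

The difficulty is that codes with the same distortion and source equivocation may hide their reconstructions to different degrees. A digital decoder removes the channel noise. An uncoded scheme passes this noise into the reconstruction, where it confuses the wiretapper. A converse must therefore say how much noise can survive in an optimal code.

Optimal codes that retain noise do exist. Gastpar, Rimoldi and Vetterli [8] characterized the optimal one-letter codes. Gaussian systems admit optimal systematic and hybrid codes [9], [10], and a general hybrid scheme is given in [11]. In the other direction, Kochman, Ordentlich and Polyanskiy [12] limited how well one code can serve two binary channels under bandwidth mismatch. The statistics of good source codes were described in [13], [14]. These results do not determine whether an arbitrary optimal block code must discard the channel noise.

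In this paper we find the largest reconstruction equivocation among codes attaining Merhav's bound, for a strictly degraded wiretap channel and every key rate up to saturation. We also find it among all codes operating at the Shannon limit, for every key rate. We assume finite alphabets, a side-information letter compatible with every source letter, and a non-resonant main channel with distinct rows. We do not determine the trade-off outside these two regimes, or the exact value under resonance.

The converse compares two rates of change. If a fraction $\delta$ of the channel noise is redrawn, optimality allows only a fraction $O(\delta\log(1/\delta))$ of the decoder's posterior distributions to move. These posteriors lie near a finite set. By a theorem of Mossel, O'Donnell and Oleszkiewicz [15], which sharpens one of Bourgain [16], a nondegenerate finite-valued function with no influential coordinate changes with probability of order at least $\sqrt\delta$. Any surviving noise must therefore act through single channel outputs, and we show that this forces resonance.

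Section 2 formulates the problem and states the results. Section 3 treats examples and systematic codes. Sections 4 and 5 contain the converse arguments, and Section 6 contains the constructions.

## 2. Problem Formulation and Main Results

All alphabets are finite and logarithms are to base 2. We write $\|\cdot\|$ for the $L_1$ norm, $h$ for the binary entropy function, and $a*b=a(1-b)+b(1-a)$. The vector $V^N$ without its $i$th component is $V^{\setminus i}$. Markov chains are written $A\ominus B\ominus C$.

The triples $(U_i,V_i,W_i)$ are i.i.d. with law $P_UP_{V|U}P_{W|V}$, where $P_U>0$. The key $K$ is independent of them. The encoder maps $(U^N,K)$ to $X^n$, which passes through the memoryless channels $P_{Y|X}$ and $P_{Z|Y}$ in cascade. The decoder maps $(Y^n,V^N,K)$ to $\hat U^N$, and the wiretapper sees $(W^N,Z^n)$. Both maps may use private randomness.

We assume throughout:

- **(A1)** There is a letter $v_0$ with $\kappa=\min_uP_{V|U}(v_0|u)>0$.
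- **(A2)** The rows of $P_{Y|X}$ are distinct.

Assumption (A1) covers absent side information, erasure side information and every positive $P_{V|U}$.

Fix a distortion measure $d$ and an input cost $\phi$. Let $r=R_{U|V}(D)$ be the Wyner–Ziv function, and let $C(Q)$ be the capacity of $P_{Y|X}$ under $\mathbf E\phi(X)\le Q$. We assume $0<r\le\lambda C(Q)$ and put
$$\Gamma=\max\{I(X;Y|Z):\ I(X;Y)\ge r/\lambda,\ \mathbf E\phi(X)\le Q\}.$$

A sequence of codes with $N\to\infty$ and $n/N\to\lambda$ is *admissible* if the upper limits of $H(K)/N$, the distortion per source letter and the cost per channel use are at most $R$, $D$ and $Q$. By [3, Theorem 1], the largest limit of $H(U^N|W^N,Z^n)/N$ over such sequences is
$$\Delta^*=H(U|W)-[r-\lambda\Gamma-R]_+. \tag{1}$$

We work in either of two regimes.

- **Regime I.** Here $R\le r-\lambda\Gamma$, the saturation key rate. The wiretap channel is *strictly degraded*, meaning that $I(X;Y|Z)>0$ for every non-constant $X$. An admissible sequence is *extremal* if it attains $\Delta^*$. An input law is *optimal* if it attains $\Gamma$.
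- **Regime II.** Here $r=\lambda C(Q)$, and $R$ and $P_{Z|Y}$ are arbitrary. Every admissible sequence is *extremal*. An input law is *optimal* if it attains $C(Q)$.

Let $\mathcal X^*$ be the set of letters used by optimal input laws, and let $\mathcal Y_x=\{y:P_{Y|X}(y|x)>0\}$.

An *optimal pair* $(A,\hat U)$ is specified by a law $P_{UVW}P_{A|U}P_{\hat U|AV}$ with $A$ finite-valued, $I(U;A|V)=r$ and $\mathbf Ed(U,\hat U)\le D$. Let $\mathcal A$ be the set of all posteriors $P_{U|A=a}$ that occur in optimal pairs. Lemma 1 below shows that $|\mathcal A|\le|\hat{\mathcal U}|^{|\mathcal V|}$.

**Definition.** The system is *resonant* if there are a distribution $\rho$ on $\mathcal U$, a map $\chi:\mathcal U\to\mathcal X^*$ and a letter $u_0$ with $\rho(u_0)>0$, such that the posteriors
$$\rho_y(u)\propto\rho(u)P_{Y|X}(y|\chi(u)),\qquad y\in\mathcal Y_{\chi(u_0)},$$
all belong to $\mathcal A$ and are not all equal.

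Let $G_k=g_k(U,V,\hat U)$, $k=1,\dots,m$, be given functions, and let $G_k^N$ be the sequence obtained by applying $g_k$ letter by letter.

**Theorem 1.** *Assume (A1), (A2), Regime I or II, and no resonance. There is an extremal sequence with*
$$\liminf_{N\to\infty}\tfrac1NH(G_k^N|W^N,Z^n)\ge\Delta_k\quad\text{for all }k$$
*if and only if some optimal pair, with $A$ taking at most $|\hat{\mathcal U}|^{|\mathcal V|}$ values, satisfies*
$$\Delta_k\le\min\{H(G_k|W),\ H(G_k|A,W)+I(A;V|W)+\lambda\Gamma+R\}\quad\text{for all }k. \tag{2}$$
*In particular, the largest reconstruction equivocation of an extremal sequence is*
$$\hat\Delta^*=\max_{\text{optimal pairs}}\min\{H(\hat U|W),\ H(\hat U|A,W)+I(A;V|W)+\lambda\Gamma+R\}, \tag{3}$$
*and one sequence attains both $\Delta^*$ and $\hat\Delta^*$.*

Call a sequence of codes *digital* if $H(X^n|Y^n,V^N,K)=o(N)$. The main step in the converse is the following.

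**Theorem 2.** *Under the assumptions of Theorem 1, every extremal sequence is digital.*

The non-resonance hypothesis is sharp in the following sense.

**Theorem 3.** *Assume (A1), (A2), Regime I or II, $P_{Y|X}>0$, and resonance.*

*(a) Some extremal sequence is not digital.*

*(b) Suppose also that Regime I holds, that there is no side information, and that the rate–distortion test channel is unique. Then some extremal sequence has reconstruction equivocation strictly above (3), which in this case equals $\lambda\Gamma+R$.*

**Discussion.** The choice $G_k=U$ turns (2) into (1), because $I(U;A|W)-I(A;V|W)=r$. Other choices give the equivocation of the pair $(U,\hat U)$, of the error pattern, or of the decoder's side information.

The sum in (3) has a simple reading. The term $H(\hat U|A,W)$ is the uncertainty that would remain if the quantized source were disclosed. The other three terms hide the quantized source itself, through better side information, a better channel and the key. The noise of the main channel adds nothing beyond its role in $\Gamma$.

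Since $R_{U|V}$ is strictly decreasing where positive, the decoder of an optimal pair can randomize only among Bayes decisions. When these decisions are unique, our codes have deterministic decoders, as in [3].

## 3. Examples and Systematic Codes

**1. Almost every channel is non-resonant.** If $P_{Y|X}>0$, resonance gives $\pi,\pi'\in\mathcal A$ and letters for which
$$\frac{\pi(u)\pi'(u')}{\pi(u')\pi'(u)}=\frac{P(y|x)P(y'|x')}{P(y|x')P(y'|x)}\ne1. \tag{4}$$
The left side has finitely many possible values, determined by $P_{UV}$, $d$ and $D$. With these fixed, all channels outside a set of Lebesgue measure zero satisfy (A2) and are non-resonant, whatever the other parameters. A deterministic main channel is never resonant.

**2. The binary symmetric system.** Take a fair binary source, Hamming distortion with $0<D<1/2$, no side information and no cost constraint. Let $P_{Y|X}$ and $P_{Z|Y}$ be binary symmetric, with crossover probabilities $q,q'\in(0,1/2)$. Then $\Gamma=h(q*q')-h(q)$, and $\mathcal A$ consists of $(D,1-D)$ and $(1-D,D)$.

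Resonance occurs exactly when $D=q$. At the Shannon limit with no key, the best reconstruction equivocation is therefore $\lambda\Gamma$ whenever $\lambda\ne1$. At $\lambda=1$, uncoded transmission gives $h(q')>\Gamma$. Thus the optimum jumps at matched bandwidth.

**3. Informed receivers.** Keep the same source and channels. Let $P_{V|U}$ and $P_{W|V}$ be binary symmetric, with crossover probabilities $p\in(0,1/2)$ and $p'$. Let $D>0$ be at most the critical distortion of [4], which is below $p$, so that $r=h(D*p)-h(D)$.

The same two posteriors are optimal. By the proof of Lemma 1, a third would use the rule $\hat u=v$. Its distortion is $p>D$, so no feasible measure could charge all three. Hence, for $D\ne q$ and in either regime,
$$\hat\Delta^*=h(D*p*p')-[h(D*p)-\lambda\Gamma-R]_+.$$
At the saturation key rate, the channel leaks nothing further about the source, but it still leaks $h(D)$ bits per symbol about the reconstruction.

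**4. Encrypted systematic codes.** Merhav [3, Section 3] gave lossless and Gaussian examples in which systematic codes lose no equivocation. He also considered encrypting the systematic symbols. Call an index $i$ *systematic* if $U_i$ is a function of $(X^n,K)$. This allows any keyed encryption or placement of the uncoded symbols.

**Corollary.** *Under the assumptions of Theorem 1, if $\mathcal A$ contains no point mass, every extremal sequence has only $o(N)$ systematic indices.*

The proof is at the end of Section 4. In Example 2 with $D\ne q$ and Regime I, any fixed positive fraction of systematic symbols thus forces a strict loss of source equivocation, however these symbols are encrypted.

## 4. Proof of Theorem 2

Fix an extremal sequence. Write $S=(K,V^N)$, and let $\ell$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Let $\tilde Z=Z$ in Regime I, and let $\tilde Z$ be constant in Regime II. In both cases $I(X;Y|\tilde Z)>0$ for every non-constant $X$.

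### 4.1 Consequences of extremality

Suppose $U$ has law $\pi$ and $V$ is generated by $P_{V|U}$. Let $\pi[v]$ be the posterior given $V=v$, let $\eta(\pi)=H(U|V)$, and let $\bar d(\pi)=\min_\psi\mathbf Ed(U,\psi(V))$.

By (A1), $\pi\mapsto\pi[v_0]$ is a bi-Lipschitz bijection of the simplex. It follows that $\eta$ is strictly concave. Indeed, the concavity gap for a mixture of $\pi\ne\pi'$ is the mutual information between $U$ and the mixing variable given $V$, and this is positive on $V=v_0$.

**Lemma 1.** *Among probability measures $\nu$ on the simplex with mean $P_U$ and $\int\bar d\,d\nu\le D$, the maximum of $\int\eta\,d\nu$ is $H(U|V)-r$. Every maximizer is supported on $\mathcal A$, some maximizer charges all of $\mathcal A$, and $|\mathcal A|\le|\hat{\mathcal U}|^{|\mathcal V|}$.*

*Proof.* Finitely supported measures with mean $P_U$ are the laws of the posteriors $P_{U|A}$ of auxiliary variables $A$. Partition the simplex into measurable sets, one for each rule $\psi$, such that $\psi$ attains $\bar d$ on its set. Collapse the mass of $\nu$ in each set to its mean.

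This preserves the overall mean and does not increase $\int\bar d\,d\nu$. It strictly increases $\int\eta\,d\nu$ unless the mass in each set was already at one point. Hence the maximum is as stated, and a maximizer consists of at most one atom per set. The maximizers form a convex set, so they cannot use different atoms within one set. Averaging finitely many of them gives full support. ∎

Define
$$a_i=P(U_i\in\cdot\,|Y^n,K,V^{\setminus i}),$$
and let $\tilde A_i$ be a nearest point of $\mathcal A$ to $a_i$. Since $V_i\ominus U_i\ominus(Y^n,K,V^{\setminus i})$, the posterior of $U_i$ given $(Y^n,S)$ is $a_i[V_i]$.

**Lemma 2.**

*(a) $\mathbf E\|a_\ell-\tilde A_\ell\|\to0$, and every limit law of $\tilde A_\ell$ is a maximizer in Lemma 1.*

*(b) Each of $H(U^N|Y^n,S)$, $\sum_iH(U_i|Y^n,S)$ and $NH(U_\ell|\tilde A_\ell,V_\ell)$ equals $N[H(U|V)-r]+o(N)$.*

*(c) $I(X^n;Y^n|\tilde Z^n,U^N,S)=o(N)$.*

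*(d) $\sum_j\Pr\{X_j\notin\mathcal X^*\}=o(N)$ and $\sum_jI(X_j;Y_j|Z_j)\le N\lambda\Gamma+o(N)$.*

*Proof.* The variable $a_\ell$ has mean $P_U$, and $\mathbf E\bar d(a_\ell)\le D+o(1)$. By compactness and Lemma 1,
$$H(U^N|Y^n,S)\le\sum_iH(U_i|Y^n,S)=N\mathbf E\eta(a_\ell)\le N[H(U|V)-r]+o(N). \tag{5}$$

Let $\bar X$ have the average law of the $X_j$, with outputs $\bar Y,\bar Z$. Since $H(U^N|S)=NH(U|V)$, (5) gives
$$Nr-o(N)\le I(U^N;Y^n|S)\le nI(\bar X;\bar Y)-I(X^n;Y^n|U^N,S). \tag{6}$$
Thus every limit law of $\bar X$ is feasible in the definition of $\Gamma$. The function $I(X;Y|Z)=H(Y|Z)-H(Y|X,Z)$ is concave in the input law, which proves the second claim in (d).

In Regime II, $nI(\bar X;\bar Y)\le Nr+o(N)$. Hence (5) and (6) are tight up to $o(N)$, (c) holds, and every limit law of $\bar X$ is optimal.

In Regime I, we follow the converse of [3] but keep the term that it discards. Revealing $K$ and $V^N$ to the wiretapper gives
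$$\begin{aligned}
H(U^N|W^N,Z^n)&\le H(K)+NI(U;V|W)+H(U^N|S,Z^n)\\
&=H(K)+NI(U;V|W)+H(U^N|Y^n,S)+I(U^N;Y^n|S,Z^n)\\
&\le H(K)+NI(U;V|W)+H(U^N|Y^n,S)\\
&\qquad+nI(\bar X;\bar Y|\bar Z)-I(X^n;Y^n|Z^n,U^N,S).
\end{aligned}$$
The upper bounds on the four positive terms sum to $N\Delta^*+o(N)$, which is the value of the left side. So each bound is tight, and the same conclusions follow.

In both regimes, optimality of the limit laws of $\bar X$ completes (d), and tightness in (5) gives (a). Finally,
$$\Pr\{\tilde A_\ell=\pi,U_\ell=u\}=\mathbf E[1\{\tilde A_\ell=\pi\}a_\ell(u)]=\Pr\{\tilde A_\ell=\pi\}\pi(u)+o(1),$$
which completes (b). ∎

### 4.2 Entropy estimates

Put $\tau_N=\sum_iH(U_i|Y^n,S)-H(U^N|Y^n,S)$, so that $\tau_N=o(N)$. Let $T_t$ be an independent random set containing each source index independently with probability $t$. The symbol $U_T$ stands for the set $T$ together with the source letters in it.

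**Lemma 3.** *(a) For any finite-valued $\Xi$ and any $t<1$,*
$$\sum_iI(U_i;\Xi,U_{T_t\setminus i}|Y^n,S)\le\frac{\tau_N+I(U^N;\Xi|Y^n,S)}{1-t}.$$

*(b) If $\Xi\ominus X^n\ominus(Y^n,\tilde Z^n)$ and $I(X^n;Y^n|\tilde Z^n,\Xi)=o(N)$, then*
$$\sum_jH(X_j|Y^{\setminus j},\Xi)=o(N).$$

*Proof.* (a) Apply the chain rule in a uniformly random order, as in the area theorem [17]:
$$H(U^N|Y^n,S,\Xi)=\int_0^1\sum_iH(U_i|Y^n,S,\Xi,U_{T_t\setminus i})\,dt.$$
The left side of (a) therefore integrates over $t$ to the numerator on the right. It is nonnegative and nondecreasing in $t$, which gives the bound.

(b) Let $\iota(p)=I(X;Y|\tilde Z)$ for the input law $p$. We have
$$H(Y^n|\tilde Z^n,\Xi)\ge\sum_jH(Y_j|Y^{\setminus j},\tilde Z^n,\Xi)=\sum_jH(Y_j|Y^{\setminus j},\tilde Z_j,\Xi).$$
Subtracting $\sum_jH(Y_j|X_j,\tilde Z_j)$ yields
$$I(X^n;Y^n|\tilde Z^n,\Xi)\ge\sum_j\mathbf E\,\iota(P_{X_j|Y^{\setminus j},\Xi}).$$
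The continuous function $\iota$ vanishes only at point masses. So for every $\epsilon>0$ there is $c_\epsilon$ with $H(p)\le\epsilon+c_\epsilon\iota(p)$ for all $p$. ∎

Choose $\epsilon_N\to0$ with $\tau_N/\epsilon_N=o(N)$, and let $T=T_{1-\epsilon_N}$. Lemma 3(a) gives
$$\sum_iI(U_i;U_{T\setminus i}|Y^n,S)=o(N). \tag{7}$$
Since $H(U^N|U_T)=o(N)$, Lemma 2(c) remains true with $U_T$ in place of $U^N$. Lemma 3(b) then gives
$$\sum_jH(X_j|Y^{\setminus j},S,U_T)=o(N). \tag{8}$$

Let $Y'^n$ be a second, conditionally independent output for the input $X^n$. For $J\subseteq[n]=\{1,\dots,n\}$, form $Y^{(J)}$ by replacing the components of $Y^n$ in $J$ with those of $Y'^n$. Let $a_i^{(J)}$ and $\tilde A_i^{(J)}$ be the functions $a_i$ and $\tilde A_i$ evaluated at $Y^{(J)}$. Write $\Lambda=(X^n,S)$.

**Lemma 4.** *There is a constant $c_0$ with the following property. If $J$ is determined by $\Lambda$ and independent randomness, and $\mathbf E|J|\le\delta n$ with $\delta\le1/2$, then*
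$$\Pr\{V_\ell=v_0,\ \tilde A_\ell\ne\tilde A_\ell^{(J)}\}\le c_0h(\delta)+o(1).$$

*Proof.* By Fano's inequality, $H(Y^{(J)}|Y^n)\le n[h(\delta)+\delta\log|\mathcal Y|]$. Let $b_i$ be the posterior of $U_i$ given $(Y^n,Y^{(J)},S)$. Lemma 3(a) with $t=0$ and Pinsker's inequality give
$$\mathbf E\|b_\ell-a_\ell[V_\ell]\|^2\le O(h(\delta))+o(1).$$
The two output sequences are exchangeable given $(U^N,S)$, so the same bound holds for $a_\ell^{(J)}$. Inverting $\pi\mapsto\pi[v_0]$, we obtain
$$\mathbf E\big[1\{V_\ell=v_0\}\|a_\ell-a_\ell^{(J)}\|^2\big]\le O(h(\delta))+o(1).$$
The points of $\mathcal A$ are a fixed positive distance apart. Markov's inequality and Lemma 2(a) finish the proof. ∎

### 4.3 Surviving noise implies resonance

We use the following form of [15, Theorem 4.4].

**Noise-stability theorem.** *Let $g$ be a $\{0,1\}$-valued function of independent finite-valued variables whose atoms have probability at least $\omega$, where $0<\omega\le1/2$. Suppose every influence $\mathbf E\,\mathrm{Var}_j(g)$ is at most $\gamma$. Let $g'$ be the value after each variable is independently redrawn with probability $\delta>0$. Then*
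$$\Pr\{g=1,g'=0\}\ge\Pr\{\xi_1\le z<\xi_2\}-\epsilon_{\omega,\delta}(\gamma).$$
*Here $\xi_1,\xi_2$ are jointly standard normal with correlation $1-\delta$, $\Pr\{\xi_1\le z\}=\mathbf Eg$, and $\epsilon_{\omega,\delta}(\gamma)\to0$ as $\gamma\to0$.*

For bounded $z$ and $\delta\le1/2$, the Gaussian probability is at least a constant times $\sqrt\delta$. To see this, write $\xi_2=(1-\delta)\xi_1+\sqrt{2\delta-\delta^2}\,\xi_3$ and consider the event $z-\sqrt\delta\le\xi_1\le z$, $\xi_3>|z|+1$.

**Lemma 5.** *Without resonance, $\Pr\{\tilde A_\ell\ne\tilde A_\ell^{([n])}\}\to0$.*

*Proof.* Suppose not. Given $U_i$, the letter $V_i$ is independent of $(\tilde A_i,\tilde A_i^{([n])})$. By (A1), there are $c>0$ and a subsequence along which
$$\Pr\{V_\ell=v_0,\ \tilde A_\ell\ne\tilde A_\ell^{([n])}\}\ge8c.$$
Call $(\ell,\Lambda)$ *active* if $V_\ell=v_0$ and $\Pr\{\tilde A_\ell\ne\tilde A_\ell^{([n])}|\ell,\Lambda\}\ge4c$. This has probability at least $4c$.

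Let $\omega\in(0,1/2]$ be a lower bound on the nonzero entries of $P_{Y|X}$. Given $\Lambda$, the outputs are independent and their atoms have probability at least $\omega$.

*Step 1: one output matters.* Call $j$ *pivotal* if
$$\Pr\{\tilde A_\ell\ne\tilde A_\ell^{(\{j\})}|\ell,\Lambda\}\ge\gamma.$$
For an active pair, some indicator $1\{\tilde A_\ell=\pi\}$ has conditional variance at least $4c/|\mathcal A|$. If no index is pivotal, all its influences are at most $\gamma$.

The noise-stability theorem therefore gives $c_1>0$, independent of $\delta$, with the following property. If $\gamma$ is small enough in terms of $\delta$, then for an active pair with no pivotal index, redrawing each output with probability $\delta$ changes $\tilde A_\ell$ with probability at least $c_1\sqrt\delta$.

By Lemma 4, such pairs have probability at most $c_0h(\delta)/(c_1\sqrt\delta)+o(1)$. Fix $\delta$ so that this is eventually below $c$, and then fix $\gamma$. With probability at least $3c$, we now have $V_\ell=v_0$ and a pivotal index.

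*Step 2: the pivotal index can be taken typical.* When $V_i=v_0$, let
$$\alpha_i(Y^n,S)=\mathbf E\Big[\big\|P(U_i\in\cdot\,|Y^n,S,U_{T\setminus i})-\tilde A_i[v_0]\big\|\ \Big|\ Y^n,S\Big].$$
Otherwise let $\alpha_i=0$. Also let
$$\beta_j(y^{\setminus j},s)=H(X_j|U_T,Y^{\setminus j}=y^{\setminus j},S=s)+\Pr\{X_j\notin\mathcal X^*|y^{\setminus j},s\}.$$
By (7), (8), Pinsker's inequality and Lemma 2, the averages of these quantities tend to zero. Choose $\zeta_N\to0$ so slowly that
$$\Pr\{\alpha_\ell>\zeta_N\}\to0,\qquad \frac1n\sum_j\Pr\{\beta_j>\zeta_N\}\to0.$$

For a small constant $\sigma>0$, let $\mathcal E_j$ be the event that $\beta_j>\zeta_N$, or that the true value of $X_j$ has probability below $\sigma$ given $(Y^{\setminus j},S)$. The average of $\Pr\{\mathcal E_j\}$ is at most $|\mathcal X|\sigma+o(1)$. Hence the set
$$J=\{j:\Pr\{\mathcal E_j|\Lambda\}>\gamma/3\}$$
satisfies $\mathbf E|J|\le4|\mathcal X|\sigma n/\gamma$ for large $N$.

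The conditional probability of $\tilde A_\ell\ne\tilde A_\ell^{(J)}$ is nondecreasing in $J$. Indeed, it is the sum over $\pi$ of the mean conditional variances of $1\{\tilde A_\ell=\pi\}$ given the outputs outside $J$. Lemma 4 therefore gives
$$\Pr\{V_\ell=v_0,\ J\text{ contains a pivotal index}\}\le\frac{c_0}{\gamma}\,h\!\left(\frac{4|\mathcal X|\sigma}{\gamma}\right)+o(1).$$
Fix $\sigma$ so that this is eventually below $c$.

With probability tending to one, we also have $\Pr\{\alpha_\ell>\zeta_N|\ell,\Lambda\}\le\omega\gamma/3$. We can thus fix $\ell=i$ and $\Lambda=(x^n,s)$ for which this bound holds, $V_i=v_0$, and some $j\notin J$ is pivotal. Put $x_0=x_j$.

Draw $y^{\setminus j}$ from its law given $\Lambda$. With probability at least $\gamma$, the map
$$y\mapsto\pi_y=\tilde A_i(y^{\setminus j},y,s)$$
is non-constant on $\mathcal Y_{x_0}$. The event $\mathcal E_j$ has probability at most $\gamma/3$. So does the event that $\alpha_i(y^{\setminus j},y,s)>\zeta_N$ for some $y\in\mathcal Y_{x_0}$. Fix $y^{\setminus j}$ for which the map is non-constant and neither event occurs.

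*Step 3: passage to one letter.* From now on, condition only on $(Y^{\setminus j},S)=(y^{\setminus j},s)$. Let $O=U_{T\setminus i}$, and let $\mu_O$ be the law of $(U_i,X_j)$ given $O$. The posterior of $U_i$ given $O$ and $Y_j=y$ is
$$\mu_O^y(u)\propto\sum_x\mu_O(u,x)P_{Y|X}(y|x).$$

Since $\mathbf E\mu_O(X=x_0)\ge\sigma$, the event $\mathcal G=\{\mu_O(X=x_0)\ge\sigma/2\}$ has probability at least $\sigma/2$. On $\mathcal G$, each $y\in\mathcal Y_{x_0}$ has probability at least $\omega\sigma/2$ given $O$. The bound on $\alpha_i$ implies
$$\mathbf E\big[1_{\mathcal G}\|\mu_O^y-\pi_y[v_0]\|\big]\le\frac{2\zeta_N}{\omega\sigma},\qquad y\in\mathcal Y_{x_0}.$$
The pair $(O,U_i)$ reveals every letter that $U_T$ reveals. The bound on $\beta_j$ therefore implies
$$\mathbf E\big[H_{\mu_O}(X|U)+\mu_O(X\notin\mathcal X^*)\big]\le\zeta_N.$$
So some value of $O$ in $\mathcal G$ makes all these errors at most a constant times $\zeta_N$.

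Pass to a subsequence on which $x_0$ and the $\pi_y$ are fixed and the selected $\mu_O$ converge to some $\mu$. Under $\mu$, we have $X=\chi(U)$ for a map $\chi$ into $\mathcal X^*$, and $\mu(X=x_0)>0$. Moreover, $\mu^y=\pi_y[v_0]$ for all $y\in\mathcal Y_{x_0}$.

Set $\rho(u)\propto\mu(U=u)/P_{V|U}(v_0|u)$. Then $\rho_y=\pi_y$ for these $y$. They belong to $\mathcal A$ and are not all equal, so the system is resonant. ∎

### 4.4 The receiver learns the input

Let $\bar A_i=\tilde A_i^{([n])}$, so that $(\bar A^N,U^N,S)\ominus X^n\ominus(Y^n,\tilde Z^n)$. Lemma 5 and Fano's inequality give $H(\bar A^N|Y^n,S)=o(N)$. By Lemma 2(b),
$$I(U^N;Y^n|\bar A^N,S)\le NH(U_\ell|\bar A_\ell,V_\ell)-H(U^N|Y^n,S)+H(\bar A^N|Y^n,S)=o(N).$$
The chain rule, degradedness and Lemma 2(c) now yield
$$I(X^n;Y^n|\tilde Z^n,\bar A^N,S)\le I(U^N;Y^n|\bar A^N,S)+I(X^n;Y^n|\tilde Z^n,U^N,S)=o(N).$$
In the last term, dropping $\bar A^N$ from the conditioning can only increase the information, by the Markov chain above. Lemma 3(b) gives
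$$H(X^n|Y^n,S)\le H(\bar A^N|Y^n,S)+\sum_jH(X_j|Y^{\setminus j},\bar A^N,S)=o(N).$$
This proves Theorem 2. ∎

*Proof of the Corollary.* Lemma 3(a) with $\Xi=X^n$ and $t=0$ gives $\sum_iI(U_i;X^n|Y^n,S)=o(N)$. For a systematic index, the summand is $\mathbf E\eta(a_i)$. By (A1), $\eta$ is positive on the finite set $\mathcal A$. The claim follows from Lemma 2(a). ∎

## 5. Proof of the Converse Part of Theorem 1

We first show that the encoder and decoder share a quantized source. Let $V'^N$ be a second, conditionally independent output of $P_{V|U}$. Let $A_i$ be the function $\tilde A_i$ evaluated at $(Y'^n,K,V'^{\setminus i})$. The encoder could generate $A^N$ by itself. With $\Theta=(A^N,X^n,K)$,
$$W^N\ominus V^N\ominus U^N\ominus\Theta\ominus(Y^n,Z^n).$$

By (A1), $P_{V|U}$ can be realized by producing $v_0$ with probability $\kappa$ regardless of the input, and applying another channel otherwise. Thus $V'^{\setminus i}$ can be generated from $U_{T_{1-\kappa}\setminus i}$. Lemma 3(a) and Theorem 2 give
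$$\sum_iI(U_i;X^n,V'^{\setminus i}|Y^n,S)=o(N).$$

Let $\bar a_i=P(U_i\in\cdot\,|X^n,K,V^{\setminus i},V'^{\setminus i})$. By Pinsker's inequality, $\mathbf E\|\bar a_\ell[V_\ell]-a_\ell[V_\ell]\|\to0$. Given $(\bar a_i,a_i)$, the event $V_i=v_0$ has probability at least $\kappa$. Hence $\mathbf E\|\bar a_\ell-a_\ell\|\to0$.

Now $\bar a_i$ is unchanged when $(Y^n,V^N)$ and $(Y'^n,V'^N)$ are exchanged. It is therefore close on average to both $\tilde A_i$ and $A_i$. With Fano's inequality and Theorem 2, this proves
$$\Pr\{A_\ell\ne\tilde A_\ell\}\to0,\qquad H(\Theta|Y^n,S)=o(N). \tag{9}$$

Next we show that the source is nearly memoryless given $\Theta$. Put
$$\delta_U=NH(U_\ell|A_\ell)-H(U^N|\Theta),\qquad \delta_V=NH(V_\ell|A_\ell)-H(V^N|\Theta).$$
The first is the mean divergence of $P_{U^N|\Theta}$ from $\prod_iP_{U_\ell|A_\ell}(\cdot|A_i)$. The second is the mean divergence between the images of these laws under $P_{V|U}$.

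For any law $P$, product law $\tilde P$ and fixed index set $T$, the chain rule and convexity give
$$D(P_T\|\tilde P_T)\le\sum_{i\in T}\mathbf E\,D(P_{U_i|U^{i-1}}\|\tilde P_i).$$
Averaging over $T_{1-\kappa}$ and using data processing, we obtain $\delta_V\le(1-\kappa)\delta_U$. On the other hand, (9) and Lemma 2(b) give
$$\delta_U-\delta_V=NH(U_\ell|A_\ell,V_\ell)-H(U^N|\Theta,V^N)\le o(N).$$
Hence $\delta_U$ and $\delta_V$ are $o(N)$. Since $H(W^N|\Theta)\le NH(W_\ell|A_\ell)$, it follows that
$$\begin{aligned}
H(V^N|\Theta,W^N)&=H(V^N|\Theta)+NH(W|V)-H(W^N|\Theta)\\
&\ge NH(V_\ell|A_\ell,W_\ell)-o(N).
\end{aligned} \tag{10}$$

We can now bound the equivocation of the quantized source:
$$\begin{aligned}
H(A^N|W^N,Z^n)&\overset{(a)}\le H(K)+I(\Theta;V^N|K,W^N,Z^n)+I(\Theta;Y^n|S,W^N,Z^n)+o(N)\\
&\overset{(b)}\le NR+NH(V|W)-H(V^N|\Theta,W^N)+\sum_jI(X_j;Y_j|Z_j)+o(N)\\
&\overset{(c)}\le N[R+I(A_\ell;V_\ell|W_\ell)+\lambda\Gamma]+o(N).
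\end{aligned} \tag{11}$$
Here (a) uses (9), (b) uses the Markov chain and memorylessness of the channels, and (c) uses (10) and Lemma 2(d). For each $k$, we also have
$$H(G_k^N|W^N,Z^n)\le\min\{NH(G_{k,\ell}|W_\ell),\ NH(G_{k,\ell}|A_\ell,W_\ell)+H(A^N|W^N,Z^n)\}. \tag{12}$$

It remains to identify the limiting one-letter law. Let $q_i(\hat u|v)$ be the decoder's probability of producing $\hat U_i=\hat u$ from $(Y^n,K,V^{\setminus i})$ and $V_i=v$. The joint law of $(\tilde A_\ell,U_\ell,V_\ell,W_\ell,\hat U_\ell)$ is
$$\mathbf E\big[1\{\tilde A_\ell=\pi\}\,a_\ell(u)\,q_\ell(\hat u|v)\big]P_{V|U}(v|u)P_{W|V}(w|v).$$
By Lemma 2(a), replacing $a_\ell(u)$ with $\pi(u)$ changes this by $o(1)$. By (9), so does replacing $\tilde A_\ell$ with $A_\ell$.

Every subsequential limit therefore has the form $P_{UVW}P_{A|U}P_{\hat U|AV}$, with $A\in\mathcal A$, $I(U;A|V)=r$ and distortion at most $D$. It is an optimal pair. Taking this limit in (11) and (12) proves (2) for all $k$ at once. ∎

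## 6. Proofs of the Direct Part of Theorem 1 and of Theorem 3

### 6.1 A common construction

Both proofs use hybrid coding [11], analyzed by the random-binning method of [18].

Consider a *reference system* made of independent cells of finitely many kinds. A cell contains a label $B$, at most one source triple and at most one channel use. Within a cell, $(B,X)$ is drawn given $U$, and $\hat U$ is drawn given $(B,V,Y)$. Let $\mathbf B$ be the vector of labels. Subscript $0$ marks information quantities in this system.

**Lemma 6.** *Suppose $H_0(\mathbf B|V^N,Y^n)\le H_0(\mathbf B|U^N)-3\epsilon N$ for a fixed $\epsilon>0$. There are codes of key rate at most $R$ whose distortion and cost are those of the reference system up to $o(1)$, and which satisfy, per block of $N$ source letters,*
$$\begin{aligned}
H(G_k^N|W^N,Z^n)\ge\min\{&H_0(G_k^N|W^N,Z^n),\\
&H_0(G_k^N|\mathbf B,W^N,Z^n)+I_0(\mathbf B;V^N,Y^n|W^N,Z^n)+NR\}-\epsilon N-o(N)
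\end{aligned} \tag{13}$$
*for every $k$, and*
$$H(X^n|Y^n,S)\ge H_0(X^n|\mathbf B,V^N,Y^n)-o(N). \tag{14}$$

*Proof.* Put $L=H_0(\mathbf B|V^N,Y^n)$ and $M=\lceil2^{L+\epsilon N}\rceil$. Adjoin an independent key of $\lfloor NR\rfloor$ fair bits. Let $F=\Phi(\mathbf B,K)$, where $\Phi$ is a uniformly random function into $\{1,\dots,M\}$. By the Slepian–Wolf argument [19], $\mathbf B$ can be recovered from $(\Phi,F,K,V^N,Y^n)$ with vanishing error probability.

Let $O$ be any collection of reference variables, possibly including $K$. Distinct arguments of $\Phi$ collide with probability $1/M$, so Jensen's inequality gives
$$\log M-H_0(F|O,\Phi)\le\mathbf E\log[1+MP(\mathbf B,K|O)]. \tag{15}$$

For $O=(U^N,K)$, the right side tends to zero, by Hoeffding's inequality applied to $\log P(\mathbf B|U^N)$. Thus $F$ is nearly uniform and independent of $(U^N,K,\Phi)$ in total variation.

For $O=(G_k^N,W^N,Z^n)$, (15) and the law of large numbers give
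$$I_0(O;F|\Phi)\le[L-H_0(\mathbf B|O)-NR]_++\epsilon N+o(N).$$
Subtract this from $H_0(G_k^N|W^N,Z^n)$, and use $L=H_0(\mathbf B|V^N,Y^n,W^N,Z^n)$. We find that $H_0(G_k^N|W^N,Z^n,\Phi,F)$ is at least the right side of (13). Also,
$$H_0(X^n|Y^n,S,\Phi,F)\ge H_0(X^n|\mathbf B,V^N,Y^n).$$

Now draw $F$ uniformly and independently, and regard $(\Phi,F)$ as the public description of a code. The encoder samples $(\mathbf B,X^n)$ from its reference law given $(U^N,K,\Phi,F)$, acting arbitrarily if this law is undefined. The decoder estimates $\mathbf B$ and applies the rule of each cell.

The resulting joint law differs from the reference law by $o(1)$ in total variation. Hence the conditional entropies above change by $o(N)$, and the distortion and cost change by $o(1)$. These figures are averages over the finitely many values of $(\Phi,F)$. Concatenating all the corresponding codes, with independent keys, gives one code with the same figures per block. ∎

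### 6.2 The direct part of Theorem 1

Fix an optimal pair and an input law attaining $\Gamma$. Take $N$ source cells with $B=A$, and $n=\lceil\lambda'N\rceil$ channel cells with $B=X$, where $\lambda'>\lambda$. Then
$$H_0(\mathbf B|U^N)-H_0(\mathbf B|V^N,Y^n)=nI(X;Y)-Nr\ge Nr(\lambda'/\lambda-1).$$
So Lemma 6 applies for small $\epsilon$. After division by $N$, the minimum in (13) tends to the right side of (2), with $\lambda'$ in place of $\lambda$.

Include $U$ among the functions $G_k$, and let $\epsilon\to0$ and $\lambda'\downarrow\lambda$ along a diagonal sequence. The resulting sequence attains $\Delta^*$ and all the bounds (2). ∎

### 6.3 Proof of Theorem 3

Let $\nu$ be a maximizer in Lemma 1 with support $\mathcal A$. The optimal input laws form a convex set, so one of them, $p$, has support $\mathcal X^*$. Let $(\rho,\chi)$ witness resonance. Since $P_{Y|X}>0$, every $\rho_y$ belongs to $\mathcal A$.

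We build a cell that sometimes sends $\chi(U)$ uncoded, but whose channel output is independent of $U$. Let $P_1(u,y)=\rho(u)P_{Y|X}(y|\chi(u))$, with output marginal $P_1(y)$. Under $P_1$, let $\nu_1$ be the law of $\rho_Y$ and $p_1$ the law of $\chi(U)$.

Consider the matrix $P_1(u,y)-\rho(u)P_1(y)$. Its columns lie in the span of the differences of elements of $\mathcal A$. Its rows lie in the span of the differences of the rows $P_{Y|X}(\cdot|x)$, $x\in\mathcal X^*$. It therefore belongs to the tensor product of these spans. Hence
$$P_1(u,y)=\sum_{\pi\in\mathcal A,\,x\in\mathcal X^*}[\nu_1(\pi)p_1(x)+e(\pi,x)]\,\pi(u)P_{Y|X}(y|x)$$
for an array $e$ with zero row and column sums. For small $\theta>0$, the numbers
$$\mu(\pi,x)=\nu(\pi)p(x)-\theta[\nu_1(\pi)p_1(x)+e(\pi,x)]$$
are nonnegative and sum to $1-\theta$.

Define a *joint cell* as follows:

- With probability $\theta$, let $B=\star$, $U\sim\rho$ and $X=\chi(U)$.
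- With probability $\mu(\pi,x)$, let $B=(\pi,x)$, $U\sim\pi$ and $X=x$.

Then $U\sim P_U$, $X\sim p$, and $Y$ is independent of $U$. The posterior $A=P(U\in\cdot\,|B,Y)$ has law $\nu$. Let $\hat U$ be a Bayes decision based on $(A,V)$.

Since $I(U;B,Y|V)=r$, the output is independent of $(U,V)$, and $X$ is a function of $(B,U)$, we have
$$\begin{aligned}
H(B|V,Y)&=H(B|U,Y)+r,\\
H(B|U)&=H(B|U,Y)+I(X;Y),\\
H(B|U,W,Z)&=H(B|U)-I(X;Z).
\end{aligned}$$
Consequently $H(B|U)-H(B|V,Y)=I(X;Y)-r$. Also $H(U|W,Z)=H(U|W)$, and
$$H(U|B,W,Z)+I(B;V,Y|W,Z)=H(U|W)-r+I(X;Y|Z).$$
These are the same values as for a separate source cell and channel cell based on $\nu$ and $p$.

Use $\nu$ and $p$ in the construction of Section 6.2, and replace $\lfloor\min\{1,\lambda\}N\rfloor$ pairs of separate cells by joint cells. The resulting sequence is admissible. In Regime I it attains $\Delta^*$, so it is extremal in either regime.

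The map $\chi$ is non-constant on the support of $\rho$. Thus $H(X|B=\star,V=v_0,Y)>0$, and (14) shows that the sequence is not digital. This proves (a).

For (b), consider any optimal pair. Data processing shows that $\hat U$ is the optimal test-channel output and that $I(U;A|\hat U)=0$. Distinct reproduction letters have distinct posteriors, since otherwise they could be merged into another optimal test channel. Hence $\hat U$ and the posterior determine each other.

Resonance gives two posteriors with overlapping supports, so $H(\hat U)>r\ge\lambda\Gamma+R$. Formula (3) therefore equals $\lambda\Gamma+R$.

In a joint cell, $\hat U$ is a function of $(B,Y)$ and $U\ominus\hat U\ominus(B,Y,Z)$. Thus $I(U;Y|B,Z)=I(U;\hat U|B,Z)$. The cell's contribution to the second term of (13), with $G_k=\hat U$, is
$$\begin{aligned}
H(\hat U|B,Z)+I(B;Y|Z)&=H(\hat U|B,Z)+\Gamma-I(U;Y|B,Z)\\
&=\Gamma+H(\hat U|U,B,Z).
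\end{aligned}$$
A separate pair of cells contributes only $\Gamma$.

The extra term is positive. Otherwise, $\rho_Y$ would be a function of $(U,Z)$ under $P_1$. Since $P_{Y|X}>0$, it would then be a function of $Z$ alone. This would give $I(X;Y|Z)=0$ for the non-constant input $\chi(U)$, contrary to strict degradation.

Finally, as $\theta\to0$, the first term of (13), divided by $N$, tends to $H(\hat U)>\lambda\Gamma+R$. For small positive $\theta$, both terms therefore exceed $\lambda\Gamma+R$ per source letter. This proves (b). ∎
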